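# The Price of Persistence: Sharp Limits for Weighted *K*-Means with Time-Varying Gaussian Autoregressive Errors

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighted *K*-means classifies the units of a panel after whitening their errors with an estimated covariance matrix. Its theory assumes that this matrix is well conditioned and concludes that estimating it is harmless. We determine how far that conclusion extends when the errors follow a common Gaussian autoregression with unknown, time-varying coefficients. There are $n$ units in a fixed number of nearly balanced groups, $T\le e^{\sqrt n}$ periods, and a known lag order of at most $n^{1-a_0}$ for some $a_0>0$. With persistence unrestricted, the sharp threshold for recovering every membership is a squared Mahalanobis separation of

$$8\log n\cdot\frac{(1+\sqrt{T/n})^2}{1+2\sqrt{T/n}}.$$

Even with one lag, this is asymptotically $4/3$ of the known-covariance threshold when $T=n$, and the ratio diverges when $T/n\to\infty$. We also obtain the threshold under a bound on persistence, and the minimax misclassification exponent whenever it diverges at most logarithmically in $n$. For a fixed lag order, nothing is lost if the condition number is $o(n^2)$, and the power two cannot be raised. The bounds are attained by an exhaustive-search estimator that combines the inverse covariance with a second weight matrix.

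**JEL Classification:** C13, C23, C38

**Keywords:** Exact recovery, Grouped fixed effects, *K*-means clustering, Minimax lower bound, Unit roots

## 1 Introduction

Since Bonhomme and Manresa (2015), *K*-means has been a standard way to estimate latent groups in panel data. Zhang, Kao and Hwang (2025; hereafter ZKH) observe that Euclidean distance wastes information when the errors are serially correlated or heteroskedastic. They replace it with a Mahalanobis distance based on a banded estimate of the $T\times T$ error covariance matrix. The contribution of this paper is to find the exact cost of having to estimate such a weight when the errors are Gaussian and autoregressive.

ZKH obtain the same oracle property for their feasible and infeasible estimators. Their Assumption 1 bounds the condition number of the covariance matrix, and their Assumption 3 requires squared separation of order $T$. Their simulations show the largest gains from weighting when the errors are most persistent. It is therefore natural to ask whether the conditioning assumption can be removed, at least for autoregressions, which are their leading example. A time-varying AR(1) has only two covariance parameters per period, and each period supplies $n$ observations.

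We show that the assumption can be relaxed a long way, but that removing it has a price. Persistent errors carry a gap between two groups from one period to the next. The lagged outcome then becomes nearly collinear with the group indicator, and small errors in the estimated filter are magnified in every period. The resulting loss applies to every estimator. Its size depends on the ratio of a persistence index to $n$.

Our lower bound has a matching upper bound. In the AR(1) case, the main weight used to attain it combines an estimated inverse covariance matrix with the diagonal matrix of inverse variances. The estimator does not need to know the persistence or the separation to reach the recovery threshold. It uses exhaustive search, and we make no claim about polynomial-time attainability.

This paper contributes to the literature on sharp limits for clustering. For a known covariance matrix, Ndaoud (2022) and Chen and Yang (2021) find the exact recovery threshold in high dimensions. For an unknown common covariance matrix, Chen and Zhang (2021) attain the oracle exponent with a bounded condition number and $T=O(\sqrt n)$. Davis, Díaz and Wang (2021) allow any condition number and attain the two-group threshold when $T=o(n/\log n)$. Huang and Gu (2025) give high-dimensional upper bounds for well-conditioned matrices, and a gap from the oracle risk when unstructured covariances differ across groups. See also Minsker, Ndaoud and Shen (2021) on supervised classification and Dzemski and Okui (2021) on panels with diverging error variances. To our knowledge, no earlier result gives a sharp threshold for unknown, ill-conditioned serial dependence with $T$ comparable to or larger than $n$.

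Several of our tools are borrowed. Reducing clustering to a Bayesian supervised problem follows Ndaoud (2022), and hiding one shifted observation among many is a device from sparse detection (Ingster, 1997). Estimating an inverse covariance matrix by successive regressions follows Wu and Pourahmadi (2003) and Bickel and Levina (2008). Shrunken and diagonal discriminant rules appear in Friedman (1989) and Bickel and Levina (2004). Enumerating candidates and then validating them resembles sample compression (Ashtiani et al., 2020). Our leave-one-out alignment follows Gao et al. (2017).

Section 2 gives the model and the lower bound. Section 3 constructs the weights, and Section 4 gives the estimator and the upper bound. Section 5 works out the thresholds, and Section 6 concludes. All proofs are in the Appendix.

## 2 Lower Bounds for High-Dimensional Weighted *K*-Means

Consider the grouped panel model

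$$y_i=\alpha^0_{g_0(i)}+v_i\in\mathbb R^T,\qquad i\in\{1,\dots,n\},\qquad \Sigma=\operatorname{var}(v_i).$$

The centroids $\alpha_1^0,\dots,\alpha_G^0$, the memberships $g_0(\cdot)$ and $\Sigma$ are unknown. Limits are taken as $n\to\infty$. The quantities $T$, $p$, $L$ and $\Delta$ below may depend on $n$.

**Assumption 1.** *With $p_t=\min(p,t-1)$,*

$$v_{it}=\sum_{j=1}^{p_t}\phi_{tj}v_{i,t-j}+\sigma_tu_{it},$$

*where the $u_{it}$ are i.i.d. $N(0,1)$. The coefficients $\phi_{tj}\in\mathbb R$ and $\sigma_t>0$ are unknown.*

**Assumption 2.** *The number of groups $G\ge2$ is fixed and known. Every group size is within $n^{2/3}$ of $n/G$.*

**Assumption 3.** *The order $p$ is known, $1\le p\le\min(T,n^{1-a_0})$ for a fixed $a_0>0$, and $\log T\le\sqrt n$.*

Assumption 1 permits unit roots, explosive episodes and arbitrary heteroskedasticity over time. Like the covariance estimator of ZKH, it does not impose stationarity.

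To measure persistence, let $J_t=\{t-p_t,\dots,t-1\}$. Let $A_t$ be the $T\times T$ matrix that equals $(\Sigma_{J_tJ_t})^{-1}$ on $J_t\times J_t$ and zero elsewhere, with $A_1=0$. Define

$$A=\sum_{t=1}^TA_t,\qquad L(\Sigma)=\lambda_{\max}(\Sigma^{1/2}A\Sigma^{1/2}).$$

Equivalently, regress a linear combination $w'v_i$ on each lag window, add the $T$ population values of $R^2$, and maximize over $w$. Hence $L(\Sigma)\le T$. When $p=1$, $L(\Sigma)$ is the largest eigenvalue of the correlation matrix of $(v_{i1},\dots,v_{i,T-1})$. For a stationary AR(1) with fixed coefficient $\rho$, it tends to $(1+|\rho|)/(1-|\rho|)$ as $T$ grows.

For $p\le L\le T$, let $\Theta(\Delta,L)$ contain the parameters that satisfy Assumptions 1 and 2 together with

$$L(\Sigma)\le L,\qquad \min_{g\ne h}(\alpha_g^0-\alpha_h^0)'\Sigma^{-1}(\alpha_g^0-\alpha_h^0)\ge\Delta^2.$$

Taking $L=T$ leaves persistence unrestricted. The loss $\operatorname{err}(\hat g,g_0)$ is the fraction of misclassified units, minimized over relabelings.

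Put $\ell=L/n$ and $c=2GT/n$. Our results are expressed through the effective separation

$$S=\max_{0\le s\le 1/(1+\sqrt\ell)}\big\{(2s-s^2)\Delta^2-s^2c\big\}
=\begin{cases}\dfrac{\Delta^4}{\Delta^2+c},&\sqrt\ell\,\Delta^2\le c,\\[2ex]
\dfrac{(1+2\sqrt\ell)\Delta^2-c}{(1+\sqrt\ell)^2},&\sqrt\ell\,\Delta^2>c.\end{cases}\tag{1}$$

The first branch is the known-covariance expression of Ndaoud (2022) and Chen and Yang (2021). The second branch reflects the cost of estimating the weight.

**Theorem 1.** *Let Assumptions 1–3 hold and $p\le L\le T$.*

*(a) If $S\to\infty$ and $S=O(\log n)$, then*

$$\inf_{\hat g}\sup_{\Theta(\Delta,L)}E[\operatorname{err}(\hat g,g_0)]\ge\exp\{-(1+o(1))S/8\}.$$

*(b) If $S\le(8-\eta)\log n$ for a fixed $\eta\in(0,8)$, then*

$$\sup_{\hat g}\inf_{\Theta(\Delta,L)}P(\operatorname{err}(\hat g,g_0)=0)\to0.$$

*Both statements remain true on the subclass of first-order autoregressions whose covariance matrix has condition number at most $K_nL^2$, for any given $K_n\to\infty$.*

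The theorem covers all estimators, including weighted *K*-means with any kernel, bandwidth or number of iterations.

**Remark 1.** The following heuristic explains (1). Let $p=1$, and let $\delta$ be the difference between two centroids. Whitening produces the signal $\tau_t=(\delta_t-\phi_{t1}\delta_{t-1})/\sigma_t$. Even with known memberships, estimating $\tau_t$ requires a regression on group indicators and $y_{i,t-1}$. The sampling variance is about

$$\{2G+\delta_{t-1}^2/\operatorname{var}(v_{i,t-1})\}/n.$$

A level gap that contributes $Q$ to the squared separation can inflate this variance for $L$ periods. The remaining separation $\Delta^2-Q$ is then observed with total noise $\ell Q+c$. After optimal shrinkage, the usable separation is

$$Q+\frac{(\Delta^2-Q)^2}{\Delta^2-Q+\ell Q+c}.$$

Its minimum over $Q\in[0,\Delta^2]$ is $S$.

## 3 Feasible Weights That Attain the Bound

Take a training sample of $m$ units with a tentative labeling. For each $t$, regress $y_{it}$ on its $p_t$ lags and the $G$ group indicators. Let $\hat\phi_{tj}$ be the lag coefficients, and let $\hat\sigma_t^2$ be the residual sum of squares divided by $m-G-p_t-2$. With $e_t$ the $t$-th coordinate vector, set

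$$\hat a_t=\Big(e_t-\sum_j\hat\phi_{tj}e_{t-j}\Big)\Big/\hat\sigma_t,\qquad \hat\Omega=\sum_t\hat a_t\hat a_t'.$$

The banded matrix $\hat\Omega$ estimates $\Sigma^{-1}$. Define $\hat A_t$ and $\hat A$ like $A_t$ and $A$, using the pooled within-group covariance matrix with divisor $m$. The main weight in our analysis is

$$W=s\Big(\hat\Omega-\frac{\hat A}{m}\Big)+(1-s)\frac{\hat A}{L},$$

where $s$ plays the same role as in (1). The subtraction corrects a bias in $\hat\Omega$. When $p=1$, $\hat A$ is diagonal, so the last term corresponds to *K*-means on outcomes standardized period by period.

To avoid choosing $s$ and $L$, let $\hat\delta_{gh}$ be the difference between the training means of groups $g$ and $h$. Consider the set of directions

$$\mathcal W_{gh}=\bigcup_{t=1}^T\operatorname{span}\{\hat\Omega\hat\delta_{gh},\ \hat A\hat\delta_{gh},\ \hat A_t\hat\delta_{gh}\}\setminus\{0\}.$$

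The third vector covers the case in which a single lag window already separates the two groups.

We say that an event holds *with overwhelming probability* (w.o.p.) if its probability is $1-O(n^{-q})$ for every fixed $q$, uniformly over $\Theta(\Delta,L)$.

**Lemma 2.** *Let Assumptions 1–3 hold, $p\le L\le T$ and $S=O(\log n)$. Suppose that a fixed training sample is correctly labeled and has group shares $1/G+o(1)$. Suppose also that $n/\log n\le m\le n$ and $S_m:=(m/n)S\to\infty$. Then w.o.p. each $\mathcal W_{gh}$ contains a vector $w$ with*

$$\frac{\{w'(\alpha_g^0-\alpha_h^0)\}^2}{w'\Sigma w}\ge(1-o(1))S_m.$$

The lemma does not require $\hat\Omega$ to be consistent in spectral norm. Its proof uses a martingale over time.

## 4 Construction of the Estimator

Since the training labels are unknown, we compare tentative labelings on separate data. A *selection step* takes a training set $\mathcal T$, a disjoint validation set $\mathcal V$, and a family $\Gamma$ of labelings of $\mathcal T\cup\mathcal V$. It discards any labeling that gives some group a share below $1/(2G)$ in either set.

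For each remaining labeling $g(\cdot)$, compute the sets $\mathcal W_{gh}$ from $\mathcal T$ and the group means $\bar y_g$ from $\mathcal V$. The *K*-means objective on $\mathcal V$ with weight $ww'$ is

$$\hat\sigma^2(w)=\frac1{|\mathcal V|}\sum_{i\in\mathcal V}\{w'(y_i-\bar y_{g(i)})\}^2.$$

Choose the labeling and the vectors $w_{gh}=w_{hg}\in\mathcal W_{gh}$ to maximize

$$\min_{g\ne h}\frac{|w_{gh}'(\bar y_g-\bar y_h)|}{\hat\sigma(w_{gh})}.\tag{2}$$

The step returns the rule that assigns $y$ to $g$ if

$$|w_{gh}'(y-\bar y_g)|<|w_{gh}'(y-\bar y_h)|\quad\text{for all }h\ne g.$$

If there is no such $g$, or no labeling remains, the assignment is arbitrary.

Given a sequence $\epsilon\to0$, the estimator $\hat g$ proceeds as follows for each unit $i$.

1. Set unit $i$ aside. From the other units, draw disjoint random sets $\mathcal T$ and $\mathcal V$ of sizes $\lceil\epsilon^3n\rceil$ and $\lceil\epsilon^2n\rceil$. Run a selection step over all labelings. Apply its rule to the $n-1$ units, and call the resulting labeling $\tilde g_i$.
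2. Split the $n-1$ units at random into a validation set of size $\lceil\epsilon n\rceil$ and a training set. Run a selection step over the labelings that differ from $\tilde g_i$ in at most $3\epsilon^2n$ places. Apply its rule to $y_i$.
3. Transform this label by the permutation that best matches $\tilde g_i$ to $\tilde g_1$ on their common units. The result is $\hat g(i)$.

**Theorem 3.** *Let Assumptions 1–3 hold and $p\le L\le T$.*

*(a) If $S=O(\log n)$, $\epsilon\to0$ and $\epsilon^4S\to\infty$, then*

$$\sup_{\Theta(\Delta,L)}E[\operatorname{err}(\hat g,g_0)]\le\exp\{-(1+o(1))S/8\}.$$

*(b) If $S\ge(8+\eta)\log n$ for a fixed $\eta>0$, and $\epsilon=1/\log\log n$, then*

$$\inf_{\Theta(\Delta,L)}P(\operatorname{err}(\hat g,g_0)=0)\to1.$$

Theorems 1 and 3 show that $S/8$ is the minimax exponent whenever $S\to\infty$ and $S=O(\log n)$. They also place the transition to exact recovery at $S=8\log n$.

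## 5 Illustration of the Thresholds

Call $\Delta_*^2$ the *threshold* of a class of error processes if two statements hold for every fixed $\eta\in(0,1)$. At squared separation $(1+\eta)\Delta_*^2$, some estimator recovers all memberships with worst-case probability tending to one. At $(1-\eta)\Delta_*^2$, that probability tends to zero for every estimator.

When $\Sigma$ is known, the threshold of Chen and Yang (2021) is

$$\bar\Delta^2=4\log n\left(1+\sqrt{1+\frac{GT}{n\log n}}\right).$$

**Corollary 4.** *Under Assumptions 1–3, with no restriction on persistence, the threshold is*

$$\Delta_*^2=8\log n\cdot\frac{(1+\sqrt{T/n})^2}{1+2\sqrt{T/n}}.\tag{3}$$

This threshold depends on neither $G$ nor $p$. Table 1 evaluates it for fixed $T/n$, where $\bar\Delta^2\sim8\log n$. When $T/(n\log n)\to\infty$, the ratio $\Delta_*^2/\bar\Delta^2$ is asymptotic to $\sqrt{(\log n)/G}$.

**Table 1: Limiting cost of an unknown weight, computed from (3)**

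| $T/n$ | $1/4$ | $1$ | $4$ | $25$ | $100$ |
|---|---|---|---|---|---|
| $\lim\Delta_*^2/\bar\Delta^2$ | 1.125 | 1.333 | 1.800 | 3.273 | 5.762 |

Corollary 4 also has a positive implication. Suppose that the squared separation is of order $T$, as in ZKH, and that $T/\log n\to\infty$. Under Assumptions 1–3, exact recovery is then possible without any conditioning or mixing assumption.

**Corollary 5.** *Let Assumptions 1–3 hold with $p$ fixed. Consider the errors whose covariance matrix has condition number at most $\kappa_n\ge1$.*

*(a) If $\kappa_n=o(n^2)$, the threshold is $\bar\Delta^2$.*

*(b) If $\kappa_n/n^2\to\infty$ and $T/n$ has a positive finite limit, the threshold is (3), and $\lim\Delta_*^2/\bar\Delta^2>1$.*

## 6 Conclusion

For Gaussian panels satisfying Assumptions 1–3, the cost of estimating the weight is governed by persistence relative to the number of units. The recovery threshold is unaffected when $L=o(n)$, and (1) gives it for every $L$ between $p$ and $T$. A single lag with a time-varying coefficient is enough to produce the full loss.

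Our lower bound uses this time variation, so it does not apply when the coefficients are known to be constant. Polynomial-time attainability, non-Gaussian errors and covariates are not treated here.

## 7 Appendix

### 7.1 Preliminaries and technical lemmas

We write $|\cdot|$ for the Euclidean norm. The constants $C$ do not depend on $n$ or on the parameter.

The maximizer in (1) is $s_*=\min\{1/(1+\sqrt\ell),\ \Delta^2/(\Delta^2+c)\}$. Put

$$\omega=\frac{s_*}{1-s_*}=\min\{\ell^{-1/2},\Delta^2/c\},\qquad Q_*=\frac{\Delta^2-\omega c}{1+\omega\ell}\ge0.$$

Checking the two branches gives

$$Q_*+\omega(\ell Q_*+c)=\Delta^2,\qquad Q_*+s_*(\Delta^2-Q_*)=S.\tag{4}$$

Together with (1), this yields $Q_*\le S\le\Delta^2$ and $s_*\Delta^2\le S\le2s_*\Delta^2$. As a function of $\Delta^2$, $S$ is continuous and satisfies

$$\lambda S(\Delta^2)\le S(\lambda\Delta^2)\le\lambda^2S(\Delta^2)\qquad(\lambda\ge1).\tag{5}$$

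For the first inequality, keep $s$ fixed in (1). For the second, replace $s$ by $s/\lambda$.

Define the true filters $a_t=(e_t-\sum_j\phi_{tj}e_{t-j})/\sigma_t$. They satisfy $a_t'v_i=u_{it}$ and $\Sigma^{-1}=\sum_ta_ta_t'$. They form an orthonormal basis for the inner product $\langle w,w_1\rangle=w'\Sigma w_1$, whose norm we denote by $\|w\|_\Sigma$.

**Lemma 6 (Burkholder, 1988).** *For martingale differences $X_t$ in a Hilbert space and $q\ge2$,*

$$\Big\|\sum_tX_t\Big\|_{L^q}\le C_q\Big(\sum_t\|X_t\|_{L^q}^2\Big)^{1/2},$$

*where $C_q$ depends only on $q$.*

**Lemma 7 (von Bahr and Esseen, 1965).** *For independent, mean-zero variables $X_i$ and $1\le q\le2$, $E|\sum_iX_i|^q\le2\sum_iE|X_i|^q$.*

**Lemma 8 (Vapnik–Chervonenkis inequality; Devroye et al., 1996, Chapters 12–13).** *Given $N$ i.i.d. points in $\mathbb R^3$, the probability that the empirical and true masses of some half-space differ by more than $x$ is at most $8(N+1)^4e^{-Nx^2/32}$.*

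### 7.2 Proofs of main results

**Proof of Theorem 1.** In (b), increasing $\Delta$ shrinks the class, so we may assume $S=(8-\eta)\log n$. Thus $S\to\infty$ and $S=O(\log n)$ in both parts.

It suffices to prove the claims on $\Theta^-=\Theta(\Delta/\sqrt\lambda,L)$ for each fixed $\lambda>1$. Indeed, we can then apply them with $\lambda\Delta^2$ in place of $\Delta^2$, use (5), and take $\lambda$ close to one.

*Step 1: the prior.* Set

$$b=\lfloor L\rfloor-p+1,\qquad\sigma^2=b\sqrt{K_n},\qquad\mu_1=\sqrt{Q_*},\quad\mu_2=0,\quad\mu_g=g\Delta\ \ (g\ge3).$$

For $t\ge2$, draw independent $\theta_t\sim N(0,(\omega/n)I_{G+1})$, and define

$$z_t(g,y)=\big(1\{t\le b\}(y/\sigma-\mu_g),\ \sqrt G\,e_g'\big)'\in\mathbb R^{G+1}.$$

Generate an infinite sequence of units with i.i.d. uniform labels. With $z_{it}=z_t(g_0(i),y_{i,t-1})$, let

$$y_{i1}=\sigma(\mu_{g_0(i)}+u_{i1}),\qquad y_{it}=1\{t\le b\}y_{i,t-1}+\theta_t'z_{it}+u_{it}.$$

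Write $P$ for the joint law. Given $\theta$, this is a grouped panel with AR(1) errors and coefficients $\rho_t=1\{t\le b\}(1+\theta_{t1}/\sigma)$. We check its separation, persistence and conditioning.

The vector $\nu_t=z_t(1,y)-z_t(2,y)$ does not depend on $y$, and $|\nu_t|^2=Q_*1\{t\le b\}+2G$. The whitened difference between the first two centroids is $\tau$, where $\tau_1=\sqrt{Q_*}$ and $\tau_t=\nu_t'\theta_t$ for $t\ge2$. Let $\pi_t=\omega|\nu_t|^2/n$ be the prior variance of $\tau_t$. Since $\omega\le\sqrt{n/p}$, (4) gives

$$\max_{t\ge2}\pi_t\le\frac{CS}{\sqrt n},\qquad
0\le\Delta^2-Q_*-\sum_{t\ge2}\pi_t\le\frac{\omega\{(p+1)Q_*+2G\}}n=o(1),\qquad
s_*\sum_{t\ge2}\pi_t\le S-Q_*.\tag{6}$$

The variance of $|\tau|^2$ is $2\sum_t\pi_t^2=o(\Delta^2)$, so $|\tau|^2/\Delta^2\to1$ in probability. Every other pair of groups is separated by at least $\Delta$ in the first period alone.

For $t>p$, the lag window has the orthogonal basis $v_{i,t-p},u_{i,t-p+1},\dots,u_{i,t-1}$. For $t\le p$, it has the basis $u_{i1},\dots,u_{i,t-1}$. Across these lists, each $v_{ij}$ occurs at most once and each $u_{ij}$ at most $p-1$ times. The correlation matrix of $v_i$ consists of one $b\times b$ block and an identity block. Hence $L(\Sigma)\le b+p-1\le L$ for every $\theta$.

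For $t\le b$, put $x_{it}=y_{it}-\sigma\mu_{g_0(i)}$. Under $P$, its increments are martingale differences with second moments $1+(\omega/n)(G+Ex_{i,t-1}^2/\sigma^2)$. Induction shows that, for large $n$,

$$E(x_{it}-x_{i1})^2\le2b=o(\sigma^2),\qquad E\Sigma_{tt}\le Ex_{it}^2\le2\sigma^2.\tag{7}$$

Thus $\lambda_{\max}(\Sigma)\le1+\sum_{t\le b}\Sigma_{tt}=O_p(\sqrt{K_n}L^2)$. Also $E\sum_{t=2}^b(\rho_t-1)^2\to0$, so $\lambda_{\max}(\Sigma^{-1})\le(1+\max_t|\rho_t|)^2=O_p(1)$.

Let $\mathcal E$ be the event that a given panel of $n$ of these units has its parameter in $\Theta^-$ and has condition number at most $K_nL^2$. Uniform labels satisfy Assumption 2 with probability tending to one. Hence $P(\mathcal E)\to1$.

*Step 2: the part of $\tau$ that can be learned.* Let $k=(1+o(1))n$, and let $\bar\tau^{(k)}$ be the posterior mean of $\tau$ given the labels and outcomes of the first $k$ units. The likelihood factors over $t$. Under the posterior, the $\theta_t$ are therefore independent Gaussian vectors with covariances

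$$C_t=\frac\omega n(I+\omega M_t)^{-1},\qquad M_t=\frac1n\sum_{i\le k}z_{it}z_{it}'.$$

For $2\le t\le b$, (7) shows that $z_{it}$ is within $o(1)$ in $L^2$ of $(u_{i1},\sqrt G\,e_{g_0(i)}')'$, uniformly in $t$. The latter vectors are i.i.d. with second moment matrix $I$. For $t>b$, their first coordinate is replaced by zero. Consequently,

$$\max_tE(\lambda_{\max}(M_t)-1)_+\to0.$$

Given the labels and the first $t-1$ periods, $\bar\tau_t^{(k)}$ is $N(0,r_t)$ for $t\ge2$, where $r_t=\nu_t'\{(\omega/n)I-C_t\}\nu_t$. Since $\omega x/(1+\omega x)\le s_*\max(1,x)$ for $x\ge0$,

$$r_t\le\pi_t,\qquad r_t\le s_*\pi_t\max\{1,\lambda_{\max}(M_t)\}.$$

By (6), $E\sum_tr_t=O(S)$ and $\sum_tr_t\le S-Q_*+o_p(S)$. The martingale $\sum_{t\ge2}\{(\bar\tau_t^{(k)})^2-r_t\}$ has variance $2E\sum_tr_t^2=O(S^2/\sqrt n)=o(1)$.

It follows that $E|\bar\tau^{(k)}|^2=O(S)$, and that $P(|\bar\tau^{(k)}|\le r)\to1$ for some deterministic $r$ with $r^2=(1+o(1))S$. Define

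$$\beta=\bar\tau^{(k)}1\{|\bar\tau^{(k)}|\le r\}.$$

*Step 3: a unit whose label cannot be determined.* Fix $i>k$. Let $\mathcal D$ consist of the labels and outcomes of finitely many units, including the first $k$ and excluding $i$. Put $\bar\tau=E[\tau\mid\mathcal D]$, and suppose that

$$E|\bar\tau-\bar\tau^{(k)}|^2\to0.\tag{8}$$

Define two laws by changing only unit $i$. Under $P^{(1)}$, its label is 1 and $u_i\sim N(-\beta/2,I)$. Under $P^{(2)}$, its label is 2 and $u_i\sim N(\beta/2,I)$. We claim that

$$\text{the two laws of }(\mathcal D,y_i)\text{ are at total variation distance }o(1).\tag{9}$$

Condition on $\mathcal D$, and now let $C_t\preceq(\omega/n)I$ denote the corresponding posterior covariance. The past of unit $i$ depends on $\theta$ only through $\theta_2,\dots,\theta_{t-1}$, so it does not alter the posterior of $\theta_t$. Given this past, $y_{it}$ is therefore Gaussian under both laws. For $t\ge2$, the two means differ by $\bar\tau_t-\beta_t$. With $z=z_t(1,y_{i,t-1})$, the two variances are

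$$1+z'C_tz\quad\text{and}\quad1+(z-\nu_t)'C_t(z-\nu_t).$$

Their squared difference is at most $(\omega/n)\pi_t(2|z|+|\nu_t|)^2$. For $t=1$, the variable $y_{i1}/\sigma$ has variance one, and its two means differ by $\bar\tau_1-\beta_1$.

For normal laws with variances at least one, the Kullback–Leibler divergence is at most half the sum of the squared differences in mean and in variance. By the chain rule, the conditional divergence of $P^{(1)}$ from $P^{(2)}$ is at most

$$\frac12|\bar\tau-\beta|^2+\frac{\omega}{2n}\sum_{t\ge2}\pi_tE^{(1)}\big[(2|z_{it}|+|\nu_t|)^2\mid\mathcal D\big].$$

The first term is $o_p(1)$ by (8). Shifting the innovations moves $x_{it}$ by at most $r\Sigma_{tt}^{1/2}/2$, so (7) gives $E^{(1)}|z_{it}|^2\le CS$. Since $\omega=(1+\omega)s_*$, (6) bounds the expectation of the second term by $CS^2(1+\omega)/n=o(1)$. The law of $\mathcal D$ is the same in both cases. Pinsker's inequality and bounded convergence now prove (9).

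Let $P_i^*=(P^{(1)}+P^{(2)})/2$. Its density with respect to $P$ is

$$R_i=\frac G2e^{-|\beta|^2/8}\Big(1\{g_0(i)=1\}e^{-\beta'u_i/2}+1\{g_0(i)=2\}e^{\beta'u_i/2}\Big).$$

*Step 4: proof of (a).* Take $k=n-1$ and $i=n$, and let $\mathcal D$ consist of the first $k$ units, so that (8) is immediate. By (9), every rule $\psi(\mathcal D,y_n)$ errs with $P_n^*$-probability at least $1/2-o(1)$. Also $P_n^*(\mathcal E)\to1$, because the law of $\theta$ and of the other labels is unchanged.

Under $P_n^*$,

$$\log R_n=\log(G/2)+|\beta|^2/8+|\beta|Z/2$$

with $Z$ standard normal. This is at most $(1+o(1))S/8$ with probability tending to one. Changing measure gives, uniformly over rules,

$$P(\psi\ne g_0(n),\ \mathcal E)\ge\exp\{-(1+o(1))S/8\}.\tag{10}$$

By symmetry, the same bound holds for every unit.

Given an estimator $\hat g$, let $\psi_i$ be $\hat g(i)$ after the relabeling that best matches the true labels of the other units. On $\mathcal E$, if $\operatorname{err}(\hat g,g_0)\le1/(4G)$ and $n$ is large, all these relabelings equal the one that defines the loss. Hence, on $\mathcal E$,

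$$\frac1n\sum_i1\{\psi_i\ne g_0(i)\}\le4G\operatorname{err}(\hat g,g_0).$$

Taking expectations and applying (10) proves (a).

*Step 5: proof of (b).* Let $m=\lfloor n/\log^4n\rfloor$ and $f(k)=E|\bar\tau^{(k)}|^2$. The function $f$ is nondecreasing, and Step 2 gives $f(n+m\lceil\log^2n\rceil)=O(\log n)$. Hence some $k\ge n$ with $k=(1+o(1))n$ satisfies

$$f(k+m)-f(k)=O(1/\log n).$$

Give the estimator the outcomes of the last $n$ of the first $k+m$ units. For $i\in\{k+1,\dots,k+m\}$, let $\mathcal D$ consist of all the first $k+m$ units except $i$. By exchangeability, the left side of (8) is $f(k+m-1)-f(k)=o(1)$. Thus (9) holds uniformly over these $i$.

Given $\theta$ and the first $k$ units, the $m$ variables $R_i$ are i.i.d. with mean one. For a sufficiently small fixed $x\in(0,1)$, their conditional moments satisfy

$$ER_i^{1+x}\le G^x\exp\{x(1+x)r^2/8\}=o(m^x),$$

because $r^2=(1+o(1))(8-\eta)\log n$. Lemma 7 and the inequality $\max_iR_i\le(\sum_iR_i^{1+x})^{1/(1+x)}$ give

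$$E\Big|\frac1m\sum_iR_i-1\Big|\to0,\qquad \frac1mE\max_iR_i\to0.\tag{11}$$

Let $P^*$ draw $I$ uniformly from these $m$ units and then sample from $P_I^*$. Let $g_0^I$ be $g_0$ with the label of $I$ switched between 1 and 2. The first part of (11), followed by (9), yields

$$P(\operatorname{err}(\hat g,g_0)=0)=P^*(\operatorname{err}(\hat g,g_0)=0)+o(1)=P^*(\operatorname{err}(\hat g,g_0^I)=0)+o(1).$$

When every group has at least three members, switching different units produces different partitions. On the last event, $I$ can then be read from $(\hat g,g_0)$. However, any function $\hat I$ of the outcomes and labels satisfies

$$P^*(\hat I=I)=\frac1m\sum_iE[R_i1\{\hat I=i\}]\le\frac1mE\max_iR_i\to0.$$

Thus $P(\operatorname{err}(\hat g,g_0)=0)\to0$ uniformly over estimators. Since $P(\mathcal E)\to1$, this proves (b). Independent randomization of $\hat g$ changes none of these steps. ■

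**Proof of Lemma 2.** Fix two groups. Write $\delta=\alpha_g^0-\alpha_h^0$, $\hat\delta=\hat\delta_{gh}$ and $D=\delta'\Sigma^{-1}\delta\ge\Delta^2$. Since

$$(w'\delta)^2/\|w\|_\Sigma^2\ge F(w):=2w'\delta-\|w\|_\Sigma^2,$$

it suffices to find $w$ with $F(w)\ge(1-o(1))S_m$.

Put $\varrho=\sqrt{p\log n/m}\le n^{-a_0/2}\log n$. For deterministic $x$, write $X\lesssim x$ if $\|X\|_{L^q}\le C_qx$ for each fixed $q$ and all large $n$. Such bounds can be multiplied by Hölder's inequality. They are also preserved when a conditional mean is subtracted.

*Step 1: the period-by-period regressions.* Let $B_t$ be the $T\times p_t$ matrix with $B_t'v=\Sigma_{J_tJ_t}^{-1/2}v_{J_t}$. Then $B_t'\Sigma B_t=I$ and $A_t=B_tB_t'$. Terms involving $B_1$ are zero. Define

$$\tau_t=a_t'\delta,\qquad d_t=B_t'\delta,\qquad\hat d_t=B_t'\hat\delta,\qquad V=\sum_t|d_t|^2,\qquad Q=V/L.$$

We have $\sum_t\tau_t^2=D$. Also $Q\le D$, because $A\preceq L\Sigma^{-1}$.

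Write $\hat\delta=\delta+\sum_ik_iv_i$, where $k$ is the contrast between the two group averages. Then $|k|^2=(1+o(1))2G/m$. Let $Z_t$ have rows $v_i'B_t$, let $M$ be the within-group demeaning matrix, and put $H_t=Z_t'MZ_t$.

The matrix $H_t$ is standard Wishart with $m-G$ degrees of freedom. The usual Gaussian singular value bounds give $\|H_t/m-I\|\lesssim\varrho$ and $P(\lambda_{\min}(H_t)<m/2)\le2e^{-m/C}$ (Vershynin, 2018, Theorem 4.6.1). On this exceptional event, bound $\|H_t^{-1}\|$ by its trace. Its diagonal entries are inverse chi-squared with $m-G-p_t+1$ degrees of freedom, so the Cauchy–Schwarz inequality gives $\|mH_t^{-1}\|\lesssim1$. Hence $\|mH_t^{-1}-I\|\lesssim\varrho$.

Since $\hat d_t-d_t\sim N(0,|k|^2I)$, it follows that

$$|\hat d_t-d_t|\lesssim\varrho,\qquad|f_t|\lesssim\varrho(1+|d_t|),\qquad\text{where }f_t=mH_t^{-1}\hat d_t-d_t.\tag{12}$$

Moreover, $\hat A_t\hat\delta=B_t(d_t+f_t)$, so $F(\hat A_t\hat\delta)=|d_t|^2-|f_t|^2$. If some $|d_t|^2\ge S_m$, then (12) and Markov's inequality finish the proof.

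Assume from now on that every $|d_t|^2<S_m$. Put $c_m=2GT/m$ and

$$N_t=|k|^2+|d_t|^2/m\le C\varrho^2,\qquad N=\sum_tN_t=(1+o(1))c_m+V/m.$$

Let $u_t$ be the vector of period-$t$ training innovations, and define

$$\xi_t=H_t^{-1}Z_t'Mu_t,\qquad\lambda_t=\sigma_t^2/\hat\sigma_t^2,\qquad\zeta_t=k'u_t-\xi_t'\hat d_t.$$

The least squares formulas give

$$\hat a_t\hat a_t'\hat\delta=\lambda_t(a_t-B_t\xi_t)(\tau_t+\zeta_t).\tag{13}$$

Condition on the innovations before $t$. The variables $\xi_t$, $k'u_t$ and $\lambda_t$ are independent, because they depend on mutually orthogonal projections of $u_t$. We have $\xi_t\sim N(0,H_t^{-1})$, and our choice of divisor makes $E\lambda_t=1$. The variable $\zeta_t$ is centered normal, with variance $|k|^2+\hat d_t'(d_t+f_t)/m$. By (12), this variance differs from $N_t$ by a quantity $\lesssim\varrho N_t$. In particular,

$$|\lambda_t-1|+|\xi_t|\lesssim\varrho,\qquad|\xi_t'd_t|+|\zeta_t|\lesssim\sqrt{N_t}.\tag{14}$$

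*Step 2: a martingale expansion.* The conditional mean of (13) is $a_t\tau_t+\hat A_t\hat\delta/m$. Therefore

$$(\hat\Omega-\hat A/m)\hat\delta=\Sigma^{-1}\delta+X,$$

where $X$ is the sum of the conditionally centered terms (13). Let $X^0=\sum_ta_t\zeta_t$. For each deterministic vector $w^0$, we claim that

$$\begin{aligned}
\|X-X^0\|_\Sigma&\lesssim\varrho\sqrt{D+N},&\qquad|\langle w^0,X^0\rangle|&\lesssim\varrho\|w^0\|_\Sigma,\\
\big|\|X^0\|_\Sigma^2-N\big|&\lesssim\varrho(N+\sqrt N),&\qquad|X'\delta|&\lesssim\varrho(D+\sqrt{D+N}).
\end{aligned}\tag{15}$$

Each bound follows from Lemma 6 and (14).

- The increments of $X-X^0$ are the conditionally centered versions of $\{(\lambda_t-1)a_t-\lambda_tB_t\xi_t\}(\tau_t+\zeta_t)$. Their norms are $\lesssim\varrho(|\tau_t|+\sqrt{N_t})$.
- For the second bound, use $\sum_t\langle w^0,a_t\rangle^2=\|w^0\|_\Sigma^2$ and $N_t\le C\varrho^2$.
- For the third, $\|X^0\|_\Sigma^2=\sum_t\zeta_t^2$. The conditional means sum to $N$ up to an error $\lesssim\varrho N$. The centered sum is $\lesssim(\sum_tN_t^2)^{1/2}\le C\varrho\sqrt N$.
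- The increments of $X'\delta$ are the conditionally centered versions of $\lambda_t(\tau_t-\xi_t'd_t)(\tau_t+\zeta_t)-\tau_t^2$. Their sizes are $\lesssim\varrho(\tau_t^2+|\tau_t|+\sqrt{N_t})$.

*Step 3: combining the two weights.* Let $\varsigma=1/\log n$ and $s=(1-\varsigma)(m/n)s_*$. The definition of $s_*$ gives

$$s^2L/m\le(1-\varsigma)(1-s)^2,\qquad sc_m\le s_*c\le\Delta^2,\qquad(2s-s^2)\Delta^2-s^2c_m\ge(1-\varsigma)S_m.\tag{16}$$

Set $j=1-s$ if $V\ge\varrho T$, and $j=0$ otherwise. Consider

$$w=s(\hat\Omega-\hat A/m)\hat\delta+(j/L)\hat A\hat\delta=w^0+sX+Y,$$

where $w^0=s\Sigma^{-1}\delta+(j/L)A\delta$ and $Y=(j/L)\sum_tB_tf_t$. Put $U=sD+jQ$, which tends to infinity.

Since $A\Sigma A\preceq LA$,

$$\|w^0\|_\Sigma^2\le s^2D+2sjQ+j^2Q\le2U,\qquad F(w^0)\ge(2s-s^2)D+j^2Q.\tag{17}$$

If $j\ne0$, then (16) gives $s^2V/m\le(1-\varsigma)j^2Q$. If $j=0$, then $V/m=o(c_m)$. In both cases,

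$$s^2N\le s^2c_m+(1-\varsigma)j^2Q+o(sD),\qquad s^2(D+N)\le CU.\tag{18}$$

The matrix $\Sigma^{1/2}[B_1,\dots,B_T]$ has squared operator norm $L(\Sigma)\le L$. When $j\ne0$, (12) gives

$$\Big(\sum_t|f_t|^2\Big)^{1/2}\lesssim\varrho\sqrt{T+V}\le\sqrt{2\varrho V}.$$

It follows that $\|Y\|_\Sigma\lesssim\sqrt{\varrho U}$ and $|Y'\delta|\lesssim\sqrt\varrho\,U$. Now expand

$$F(w)=F(w^0)+2(sX+Y)'\delta-2\langle w^0,sX+Y\rangle-\|sX+Y\|_\Sigma^2.$$

The bounds on $Y$, together with (15), (17), (18) and the Cauchy–Schwarz inequality, give

$$|F(w)-F(w^0)+s^2N|\lesssim\sqrt\varrho\,U.$$

By Markov's inequality, the left side is at most $\varrho^{1/4}U$ w.o.p. We have $U\le2sD+j^2Q$ and $\varrho^{1/4}=o(\varsigma)$. Hence (17) and (18) yield

$$F(w)\ge\{2s-s^2-o(s)\}D-s^2c_m\ge(1-o(1))S_m.$$

The last inequality uses $D\ge\Delta^2$, $s\Delta^2\le S_m$ and (16). ■

**Lemma 9 (Selection step).** *Let $\mathcal T$ satisfy the conditions of Lemma 2 under its true labeling. Let $\mathcal V$ be a fixed disjoint set of size $n_V\ge n/\log n$, with true group shares $1/G+o(1)$. Let $\Gamma^+$ be a deterministic family of labelings of $\mathcal T$ with $\log|\Gamma^+|=o(n_V)$.*

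*Then w.o.p. the following holds for every family $\Gamma$ that contains a relabeling of $g_0$ and whose restrictions to $\mathcal T$ lie in $\Gamma^+$. After one relabeling, the selected labeling is wrong on $o(n_V)$ validation units. Under the same relabeling, the selected rule misclassifies a fresh observation from any group with probability at most $\exp\{-(1+o(1))S_m/8\}$.*

**Proof.** Condition on the training outcomes. All candidate directions lie in at most $|\Gamma^+|G^2T=e^{o(n_V)}$ subspaces of dimension at most three. By Lemma 8 and a union bound, the following holds w.o.p.:

(U) For every candidate $w$ and every true group, the empirical distribution function of $w'v_i/\|w\|_\Sigma$ over that group's validation units is uniformly within $o(1)$ of the standard normal distribution function.

Consider the true labeling and the vectors supplied by Lemma 2. These vectors are independent of the validation outcomes. Normal and chi-squared tail bounds give, w.o.p.,

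$$\hat\sigma(w)\le(1+o(1))\|w\|_\Sigma,\qquad|w'(\bar y_g-\alpha_g^0)|\le\|w\|_\Sigma.$$

The maximum of (2) is therefore at least a deterministic $r=(1-o(1))\sqrt{S_m}\to\infty$.

Now take the selected labeling and vectors. Let $k(g)$ be the most frequent true group among the validation units labeled $g$. At least $n_V/(2G^2)$ units have label $g$ and true group $k(g)$. For any selected $w$, Chebyshev's inequality places at least $n_V/(4G^2)$ of their projections in the interval $w'\bar y_g\pm2G\hat\sigma(w)$.

By (U), this interval has mass at least $1/(8G^2)$ under $N(w'\alpha^0_{k(g)},\|w\|_\Sigma^2)$. Hence

$$\|w\|_\Sigma\le C\hat\sigma(w),\qquad|w'(\bar y_g-\alpha^0_{k(g)})|\le C\hat\sigma(w).\tag{19}$$

Taking $w=w_{gh}$ and using $r\to\infty$ shows that $k(g)\ne k(h)$. Relabel so that $k$ is the identity.

Suppose that a validation unit has label $g$ and true group $h\ne g$, and put $w=w_{gh}$. By (19), either

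$$|w'(y_i-\bar y_g)|\ge r\hat\sigma(w)/2\qquad\text{or}\qquad|w'v_i|\ge(r/2-C)\|w\|_\Sigma/C.$$

At most $4n_V/r^2$ units satisfy the first inequality. By (U), $o(n_V)$ units satisfy the second. This proves the claim about the labeling.

Fix $K>0$. The functions $x\mapsto\min\{(x-b)^2,K\}$ are bounded by $K$ and have total variation $2K$, whatever the value of $b$. Discarding the mislabeled units and applying (U) gives

$$\frac{\hat\sigma^2(w)}{\|w\|_\Sigma^2}\ge\inf_bE\min\{(Z-b)^2,K\}-o(1)=E\min(Z^2,K)-o(1),$$

where $Z$ is standard normal. Since $K$ is arbitrary, $\hat\sigma(w)\ge(1-o(1))\|w\|_\Sigma$.

A fresh observation $y=\alpha_g^0+v$ is misclassified only if $|w'(y-\bar y_g)|\ge r\hat\sigma(w)/2$ for some $w=w_{gh}$. By (19), this implies $|w'v|\ge(1-o(1))r\|w\|_\Sigma/2$. The Gaussian tail bound completes the proof. ■

**Proof of Theorem 3.** The conditions of (a) imply $\epsilon^4\log n\to\infty$. All sampled sets therefore have at least $n/\log n$ units. By Hoeffding's inequality, their group shares are $1/G+o(1)$ w.o.p. Condition on these sets, and fix $i$.

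In step 1, there are $e^{O(\epsilon^3n)}=e^{o(\epsilon^2n)}$ training labelings. Lemma 9 gives a permutation $\pi_i$ under which the error probability on a fresh unit is at most $e^{-\epsilon^3S/9}=o(\epsilon^2)$. The units outside the two small sets are independent of this rule. Hoeffding's inequality then shows that, w.o.p., $\tilde g_i$ differs from $\pi_i\circ g_0$ in at most $3\epsilon^2n$ places. This count treats every unit in the two small sets as an error.

On this event, the family in step 2 contains $\pi_i\circ g_0$. It is contained in the deterministic family of labelings within distance $6\epsilon^2n$ of some relabeling of $g_0$. The logarithm of the size of that family is $O(\epsilon^2n\log(1/\epsilon))=o(\epsilon n)$. Lemma 9 therefore applies with $m=(1-o(1))n$.

The relabeling in that lemma is again $\pi_i$, because the selected labeling differs from $\pi_i\circ g_0$ on $o(\epsilon n)$ units. The rule, $\pi_i$ and all the events just used are independent of $y_i$. Hence, for every fixed $q$, the label assigned in step 2 differs from $\pi_i(g_0(i))$ with probability at most

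$$\exp\{-(1+o(1))S/8\}+O(n^{-q}).$$

A union bound shows that, w.o.p., every $\tilde g_i$ is within $o(n)$ places of $\pi_i\circ g_0$. Step 3 then applies $\pi_1\circ\pi_i^{-1}$ for every $i$. Averaging over $i$ proves (a), since $S=O(\log n)$ and $q$ is arbitrary.

For (b), decrease $\Delta$ until $S=(8+\eta)\log n$. This enlarges the class and leaves the estimator unchanged. Part (a) gives

$$P(\operatorname{err}(\hat g,g_0)>0)\le nE[\operatorname{err}(\hat g,g_0)]\to0.\qquad■$$

**Proof of Corollary 4.** With $L=T$, we have $c=2G\ell$. Every feasible $s$ in (1) then satisfies $s^2c\le2G$. Hence

$$0\le\frac{1+2\sqrt\ell}{(1+\sqrt\ell)^2}\Delta^2-S\le2G.$$

Apply Theorems 1(b) and 3(b). ■

**Proof of Corollary 5.** We first show that $L(\Sigma)\le C_p\sqrt{\kappa_n}$. The argument is a discrete form of the IMS localization formula (see Simon, 1983).

Put $\Omega=\Sigma^{-1}$ and $k=\lceil\sqrt{\kappa_n}\rceil$. Let $\chi:\mathbb Z\to[0,1]$ equal one on $\{-p,\dots,-1\}$ and fall linearly to zero over $k$ steps on each side. Define $K(d)=\sum_t\chi(t)\chi(t+d)$. Then

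$$K(0)\le p+2k,\qquad0\le K(0)-K(d)=\tfrac12\sum_t\{\chi(t+d)-\chi(t)\}^2\le d^2/k.$$

For any $x\in\mathbb R^T$, we have $x'A_tx=\min\{z'\Omega z:z_{J_t}=x_{J_t}\}$. Use the vector $z_j=\chi(j-t)x_j$, and sum the nonnegative forms $z'\Omega z$ over all $t\in\mathbb Z$. Since $\Omega$ is $p$-banded,

$$x'Ax\le\sum_{i,j}K(i-j)\Omega_{ij}x_ix_j\le(p+2k)x'\Omega x+\frac{2p^3}k\lambda_{\max}(\Omega)|x|^2\le C_p\sqrt{\kappa_n}\,x'\Omega x.$$

For (a), we may therefore take $L=\min(T,C_p\sqrt{\kappa_n})=o(n)$, with $C_p\ge p$. Concavity in $s$ gives

$$S\ge\frac1{1+\sqrt\ell}\cdot\frac{\Delta^4}{\Delta^2+c}.$$

Since $\bar\Delta^4/(\bar\Delta^2+c)=8\log n$, Theorem 3(b) gives recovery at $(1+\eta)\bar\Delta^2$. The class contains $\Sigma=I$. For that matrix and nearly equal group sizes, Theorem 2.3 of Chen and Yang (2021) shows that the worst-case recovery probability of every estimator tends to zero at $(1-\eta)\bar\Delta^2$.

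For (b), Corollary 4 gives the upper bound. The lower bound follows from the last statement of Theorem 1, with $L=T$ and $K_n=\kappa_n/T^2\to\infty$. ■
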